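# Asymptotically Optimal Idling in the $GI/GI/N+GI$ Queue: A Sample-Path Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhong, Ward and Puha showed that, in a large $GI/GI/N+GI$ queue with abandonment and server utilization costs, it is asymptotically optimal to thin the arrivals and serve the admitted customers without idling. We give a short proof based on a sample-path comparison with an infinite-server queue. Service times need only have a finite mean, so the hazard rate restriction at critical load is removed. As in the original proof, the arrivals must satisfy a law of large numbers, and we show that this requirement cannot be omitted.

## 1. Introduction

Steady-state results for the $GI/GI/N+GI$ queue with many servers are usually reached through a measure-valued fluid model ([1, 5, 6]). Zhong, Ward and Puha [10] take this route to study a system in which keeping servers busy is costly, extending an observation made for Markovian queues in [9]. They show that it is asymptotically optimal to reject a fixed fraction of arrivals and serve the rest without idling. The aim of this note is to prove their result without the fluid model.

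The fluid route is long because it requires control of the whole state over an infinite horizon. The proof in [10] constructs stationary distributions, establishes their tightness, and applies the fluid limit theorem of [6]. It identifies the limit under the proposed policy using [5] and the large-time analysis in [1]. When the optimal utilization equals one, that step requires a non-increasing service hazard rate.

We instead feed the admitted customers to an infinite-server queue as well, and count the customers present in both systems. This gives a single inequality (Lemma 1) that controls both abandonment and excess utilization by the amount by which the infinite-server queue exceeds $N$. That amount is $o(N)$, even at critical load, when the arrivals satisfy the law of large numbers also used in [10] (see Remark 1). The matching lower bound follows from conservation of load. We thereby obtain both main results of [10], with no hazard rate conditions (Theorems 1 and 2). We do not treat the holding cost extension in the online appendix of [10].

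The ingredients have a long history. Computing a time integral customer by customer is the idea behind the sample-path proof of Little's law ([7]). Infinite-server approximations of many-server systems are classical (see, e.g., [8]), as are limit theorems for infinite-server queues (see, e.g., [2]). Our lower bound combines the load conservation argument used for finite-capacity queues in [3] with Jensen's inequality, applied as in [10]. A different coupling gives steady-state bounds for queues without abandonment in [4]. We have not seen Lemma 1 stated elsewhere.

**Notation.** We write $x\wedge y=\min\{x,y\}$ and $x^+=\max\{x,0\}$. The superscript $N$ is dropped from processes when $N$ is fixed.

## 2. The Model and Admissible Policy Class

**The Model.** The $N$-server queue has a delayed renewal arrival process $E$, with arrival times $0<t_1<t_2<\cdots$. The delay $t_1$ is almost surely finite. The inter-arrival times $u_i^N=t_{i+1}-t_i$ are i.i.d. with mean $1/\lambda^N\in(0,\infty)$ and are independent of $t_1$. Set
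$$\bar\lambda^N=\lambda^N/N,\qquad S^N_0=0,\qquad S_n^N=u_1^N+\dots+u_n^N .$$
The elementary renewal theorem states that $\mathbb E[E(T)]/T\to\lambda^N$ as $T\to\infty$.

Customer $i\ge1$ is admitted with probability $p$, and has a service time $v_i$ and a patience time $r_i$. The admission decisions, service times and patience times form three independent i.i.d. sequences, independent of $E$ and of the initial state. The distributions $G^s$ of $v_i$ and $G^r$ of $r_i$ are concentrated on $(0,\infty)$ and do not depend on $N$, and $\mathbb E[v_i]=1/\mu<\infty$. An admitted customer who has not started service by time $t_i+r_i$ abandons at that time. Service proceeds at rate one and is never interrupted.

Let $X(t)$ be the number of customers in the system and $B(t)\le N$ the number in service. Let $E_p(t)$ and $R(t)$ count the admissions and abandonments by time $t$.

We call an initial distribution $\varsigma$ *compatible* if $\mathbb E[X(0)]<\infty$ and the total remaining service requirement $W$ of the initial customers is almost surely finite. The compatible initial distributions of [10] have both properties.

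**The Admissible Policy Class.** A policy consists of an admission probability $p\in[0,1]$ and a rule for starting services. The rule may leave servers idle while customers wait.

**Definition 1 (Admissible Policies).** A policy is admissible if, for all $i\ge1$ and $t\ge0$, the event that customer $i$ has started service by time $t$ is independent of $v_i$.

A non-anticipating policy learns nothing about $v_i$ before customer $i$ starts service. Hence this class contains the enlarged class $\hat\Pi^N$ of [10]. The head-of-the-line and Feller properties required there are not needed here.

## 3. The Control Problem

Each rejection or abandonment costs $a>0$. The utilization cost $g_U:[0,1]\to[0,\infty)$ is increasing, continuous and convex. The number of customers lost by time $T$ is $L(T)=E(T)-E_p(T)+R(T)$, and the long-run average cost of a policy $\pi$ is
$$\mathcal C^N_\varsigma(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\left[a\frac{L(T)}N+\int_0^Tg_U\!\left(\frac{B(t)}N\right)dt\right].$$

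The objective is to minimize $\mathcal C^N(\pi)=\sup_\varsigma\mathcal C^N_\varsigma(\pi)$. In [10] the supremum is taken over stationary compatible distributions. Our bounds hold uniformly over all compatible $\varsigma$, so the supremum may be taken over any nonempty family of them.

## 4. The Fluid Control Problem and the Proposed Policy $\pi^N_*$

**Assumption 1.** As $N\to\infty$, $\bar\lambda^N\to\lambda\in(0,\infty)$.

**Assumption 2.** For every $y>0$, $S^N_{\lceil Ny\rceil}\to y/\lambda$ in probability as $N\to\infty$.

**Remark 1.** In the usual scaling, where the law of $\lambda^Nu_1^N$ does not depend on $N$, Assumption 2 follows from Assumption 1.

In general, Assumption 2 is implicit in [10]. Theorem 1 there names only Assumption 1, but its proof invokes Assumptions 3.1–3.5 of [5] for the admitted arrivals, with $p>0$. Assumption 3.3(2) of [5] gives $E_p^N(t)/N\to p\lambda t$ for all $t$. Since $E_p^N(t)$ is binomial given $E^N(t)$, it follows that $E^N(t)/N\to\lambda t$ in probability. By inversion, $t_1\to0$ and $t_{\lceil Ny\rceil+1}\to y/\lambda$ in probability, which yields Assumption 2. Appendix B shows that the theorem is false under Assumption 1 alone.

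For an arrival rate $\gamma>0$, the fluid control problem of [10] has value
$$V(\gamma)=\min_{0\le b\le1\wedge(\gamma/\mu)}\big\{a(\gamma-b\mu)+g_U(b)\big\}=\min_{0\le b\le1}\big\{a(\gamma-b\mu)^++g_U(b)\big\}.\tag{1}$$
The two minima agree because $g_U$ is increasing. The second shows that $V$ is Lipschitz with constant $a$. Let $b_*$ be any minimizer of the first problem for $\gamma=\lambda$.

**Definition 2 (The Proposed Policy).** The policy $\pi^N_*$ admits customers with probability $p_*=b_*\mu/\lambda$ and serves them in order of arrival. It is non-idling, meaning that $B(t)=X(t)\wedge N$ for all $t$.

## 5. Asymptotic Optimality of $\pi^N_*$

**Theorem 1 (Convergence under the Proposed Policy).** *Under Assumptions 1 and 2,*
$$\lim_{N\to\infty}\mathcal C^N(\pi^N_*)=a(\lambda-b_*\mu)+g_U(b_*).$$

**Theorem 2 (Lower Bound).** *For every $N$, every admissible policy $\pi$ and every compatible $\varsigma$, we have $\mathcal C^N_\varsigma(\pi)\ge V(\bar\lambda^N)$. Consequently, under Assumption 1, every sequence $\{\pi^N\}$ of admissible policies satisfies*
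$$\liminf_{N\to\infty}\mathcal C^N(\pi^N)\ge a(\lambda-b_*\mu)+g_U(b_*).$$

Unlike its counterpart in [10], Theorem 1 needs no extra hypothesis when $b_*=1$. Theorem 2 gives a bound for each $N$ and does not require the admission probabilities to converge.

## 6. Preliminary Results

Send a copy of each admitted customer $i\ge1$, with the same service time, to an initially empty infinite-server queue. The number of customers in that queue at time $t$ is
$$Z(t)=\#\{i\ge1:\ i\text{ is admitted and }t_i\le t<t_i+v_i\}.$$
The proof of Theorem 1 uses two facts about $Z$, both proved in Appendix A.

**A Sample-Path Inequality.** Let $\mathcal R(T)$ be the set of customers $i\ge1$ who abandon the $N$-server queue by time $T$.

**Lemma 1.** *Under a non-idling policy, on every sample path and for every $T\geq 0$,*
$$\sum_{i\in\mathcal R(T)}(v_i\wedge r_i)+\int_0^T(B(t)-Z(t))^+dt\ \le\ \int_0^T(Z(t)-N)^+dt+W\wedge(NT).$$

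**A Law of Large Numbers.** Only the upper tail of $Z$ matters.

**Lemma 2.** *Fix $p\in[0,1]$ and suppose that Assumption 2 holds. There are constants $\varepsilon_N\to0$ such that, for all $t\ge0$ and all distributions of the delay $t_1$,*
$$\mathbb E\big[(Z(t)/N-p\lambda/\mu)^+\big]\le\varepsilon_N .$$

## 7. Proofs of Main Results (Theorems 1 and 2)

*Proof of Theorem 1.* Fix $N$ and a compatible $\varsigma$, and use the policy $\pi_*^N$. Since $p_*\lambda/\mu=b_*\le1$, Lemma 2 gives
$$\mathbb E[(Z(t)-N)^+]\le\mathbb E[(Z(t)-Nb_*)^+]\le N\varepsilon_N.\tag{2}$$
By bounded convergence, $\mathbb E[W\wedge(NT)]/T\to0$. Hence Lemma 1 yields
$$\limsup_{T\to\infty}\frac1{NT}\,\mathbb E\Bigg[\sum_{i\in\mathcal R(T)}(v_i\wedge r_i)+\int_0^T(B(t)-Z(t))^+dt\Bigg]\le\varepsilon_N.\tag{3}$$

Fix $\delta>0$. Separating the abandoning customers according to whether $v_i\wedge r_i\le\delta$, we have
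$$R(T)\le X(0)+\#\{i\le E(T):v_i\wedge r_i\le\delta\}+\frac1\delta\sum_{i\in\mathcal R(T)}(v_i\wedge r_i).$$
Thus, by (3) and the elementary renewal theorem,
$$\limsup_{T\to\infty}\frac{\mathbb E[L(T)]}{NT}\le(1-p_*)\bar\lambda^N+\bar\lambda^N\,\mathbb P(v_1\wedge r_1\le\delta)+\frac{\varepsilon_N}\delta.\tag{4}$$

Since $g_U$ is non-negative and increasing, for all $b\in[0,1]$,
$$g_U(b)\le g_U\big((b_*+\delta)\wedge1\big)+\frac{g_U(1)}\delta(b-b_*)^+.$$
Also, $(B-Nb_*)^+\le(B-Z)^++(Z-Nb_*)^+$. Therefore (2) and (3) give
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^Tg_U\!\left(\frac{B(t)}N\right)dt\le g_U\big((b_*+\delta)\wedge1\big)+\frac{2g_U(1)\varepsilon_N}\delta.\tag{5}$$

The right-hand sides of (4) and (5) do not depend on $\varsigma$. Let $N\to\infty$ and then $\delta\downarrow0$. Because $v_1\wedge r_1>0$ and $g_U$ is continuous,
$$\limsup_{N\to\infty}\mathcal C^N(\pi^N_*)\le a(1-p_*)\lambda+g_U(b_*)=a(\lambda-b_*\mu)+g_U(b_*).$$
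The matching lower bound is Theorem 2, whose proof below is independent of this one. ∎

*Proof of Theorem 2.* Fix $N$, $\pi$ and $\varsigma$. For $T>1$, let $K(T)$ be the number of customers $i\ge1$ who start service by time $T$, and set
$$M=\sqrt T,\qquad b_T=\frac1{NT}\,\mathbb E\int_0^TB(t)\,dt\in[0,1].$$

A customer with $t_i\le T-M$ and $r_i\le M$ has been rejected, has abandoned, or has started service by time $T$. Hence
$$\mathbb E[L(T)]+\mathbb E[K(T)]\ge G^r(M)\,\mathbb E[E(T-M)].$$
A customer who starts service by time $T$ receives at least $v_i\wedge M$ units of service by time $T+M$. Summing over $i$ and using Definition 1,
$$\mathbb E[v_1\wedge M]\;\mathbb E[K(T)]\le\mathbb E\int_0^{T+M}B(t)\,dt\le NTb_T+NM.$$

As $T\to\infty$, we have $G^r(M)\to1$, $\mathbb E[v_1\wedge M]\to1/\mu$, $M/T\to0$ and $\mathbb E[E(T-M)]/T\to\lambda^N$. The last two displays and $L(T)\ge0$ therefore imply
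$$\frac{\mathbb E[L(T)]}{NT}\ge(\bar\lambda^N-b_T\mu)^+-o(1).\tag{6}$$
By Jensen's inequality, the expected average utilization cost over $[0,T]$ is at least $g_U(b_T)$. So, by (1),
$$\mathcal C^N_\varsigma(\pi)\ge\limsup_{T\to\infty}\big\{a(\bar\lambda^N-b_T\mu)^++g_U(b_T)\big\}\ge V(\bar\lambda^N).$$
The second assertion follows from the continuity of $V$. ∎

## Appendix A. Proofs of Lemmas

*Proof of Lemma 1.* Let $J(t)$ be the number of customers present at time $t$ in both the $N$-server system and the infinite-server queue. Then $J\le Z$ and $J\le X$, and so $B=X\wedge N\ge J\wedge N$. It follows that
$$J-B=(J-B)^+-(B-J)^+\le(Z-N)^+-(B-Z)^+.\tag{7}$$

We now compute $\int_0^T(J-B)\,dt$ one customer at a time.

- A customer $i\in\mathcal R(T)$ is in the $N$-server system during $[t_i,t_i+r_i)\subset[0,T]$. She contributes $v_i\wedge r_i$ to $\int_0^TJ\,dt$ and nothing to $\int_0^TB\,dt$.
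- A customer $i\ge1$ who starts service by time $T$ stays at least until time $t_i+v_i$. She contributes $v_i\wedge(T-t_i)$ to $\int_0^TJ\,dt$ and at most that much to $\int_0^TB\,dt$.
- Any other customer $i\ge1$ contributes nothing to $\int_0^TB\,dt$.
- The initial customers together contribute at most $W\wedge(NT)$ to $\int_0^TB\,dt$.

Therefore
$$\int_0^T(J-B)\,dt\ge\sum_{i\in\mathcal R(T)}(v_i\wedge r_i)-W\wedge(NT).$$
Integrating (7) over $[0,T]$ completes the proof. ∎

*Proof of Lemma 2.* For $x>0$, define
$$A^N(x)=\#\{m\ge0:S^N_m\le x\},\qquad\varphi_N(x)=\mathbb E\big[(A^N(x)/N-\lambda x)^+\big].$$
The number of arrivals in any interval of length $x$ is stochastically dominated by $A^N(x)$, whatever the delay. To see this, restart the renewal process at the first arrival in the interval. In the same way, covering $[0,x]$ by unit intervals gives $\mathbb E[A^N(x)]\le(x+1)\mathbb E[A^N(1)]$. Hence
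$$\varphi_N(x)\le(x+1)\big(\lambda+\varphi_N(1)\big).\tag{8}$$

Fix $x>0$ and $y>\lambda x$. Put $n=\lceil Ny\rceil$ and $q_N=\mathbb P(S^N_n\le x)$, so that $q_N\to0$ by Assumption 2. If $S^N_{kn}\le x$, then each of $k$ independent blocks of $n$ inter-arrival times has sum at most $x$. Thus $\mathbb P(S^N_{kn}\le x)\le q_N^k$, and
$$\mathbb E\big[(A^N(x)-n)^+\big]=\sum_{m\ge n}\mathbb P(S^N_m\le x)\le n\sum_{k\ge1}q_N^k=o(N).$$
So $\limsup_N\varphi_N(x)\le y-\lambda x$, and letting $y\downarrow\lambda x$ shows that $\varphi_N(x)\to0$. Since $G^s$ has a finite mean, (8) and dominated convergence give
$$\kappa_N:=\int_0^\infty\varphi_N(x)\,G^s(dx)\to0.$$

Given the arrival process, $Z(t)$ is a sum of independent Bernoulli variables with total mean
$$\Lambda(t)=p\sum_{i:\,t_i\le t}\big(1-G^s(t-t_i)\big)=p\int_0^\infty\#\{i:t-x<t_i\le t\}\,G^s(dx).$$
Since $p\lambda/\mu=p\int_0^\infty\lambda x\,G^s(dx)$, the stochastic domination above yields
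$$\mathbb E\big[(\Lambda(t)/N-p\lambda/\mu)^+\big]\le\kappa_N.$$
The conditional variance of $Z(t)$ is at most $\Lambda(t)$, so
$$\mathbb E\big[(Z(t)-\Lambda(t))^2\big]\le\mathbb E[\Lambda(t)]\le N(\lambda/\mu+\kappa_N).$$
The lemma follows with $\varepsilon_N=\kappa_N+\sqrt{(\lambda/\mu+\kappa_N)/N}$. ∎

## Appendix B. Assumption 2 Cannot Be Omitted

This example is not used in the proofs above. Let service and patience times be exponential with mean one, and take $a=1$ and $g_U(b)=b^2$. Let $u^N_1$ be exponential with mean $N$ with probability $N^{-2}$, and exponential with mean $N^{-2}$ otherwise. The distributional conditions in Section 2 of [10] hold, and so does Assumption 1 with $\lambda=1$. Here $b_*=1/2$ and $V(1)=3/4$.

Consider any admissible policy, and suppose that a customer $i\ge1$ is present at time $t$. Then either $t\in[t_i+\sqrt N,\,t_i+r_i+v_i)$, or the most recent arrival $j$ satisfies $t\in[t_j,\,t_j+(u^N_j\wedge\sqrt N))$. We sum the lengths of these intervals over the arrivals in $[0,T]$. The event $\{t_i\le T\}$ is independent of $(u_i^N,v_i,r_i)$, and the initial customers contribute $o(1)$ to $b_T$. Hence
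$$\limsup_{T\to\infty}b_T\le\lambda^N\Big(\mathbb E\big[(r_1+v_1-\sqrt N)^+\big]+\mathbb E\big[u_1^N\wedge\sqrt N\big]\Big).$$

The first expectation decays exponentially in $\sqrt N$, and the second is at most $N^{-3/2}+N^{-2}$. So the right-hand side tends to zero as $N\to\infty$. By (6), every sequence of admissible policies, including $\{\pi_*^N\}$, satisfies $\liminf_N\mathcal C^N(\pi^N)\ge1>3/4$.
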